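# On Optimal Rates of Loop Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample path of a Markov reward process splits into independent loops at its visits to a state $s$. The loop estimator of Dai and Walter uses these loops to estimate the discounted value of $s$ in constant memory. Its known error bound after $T$ steps is $\widetilde O(h^2\sqrt{\tau_s/T})$, where $h=1/(1-\gamma)$ and $\tau_s$ is the maximal expected hitting time of $s$.

We improve this to $h\sqrt{\tau_s\log(5/\delta)/T}$, plus an explicit term of order $1/T$, with probability $1-\delta$. No estimator has a smaller leading constant. We also determine the minimax sample complexity up to universal constants. Lastly, we study the average of the loop statistics over all reorderings of the path. The resulting estimator keeps these guarantees and attains the Cramér–Rao variance of each instance. It satisfies a finite-sample oracle inequality with no logarithmic factor and no dependence on the number of states.

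## 1 Introduction

An agent that follows a fixed policy observes one sample path of a Markov reward process (MRP). We ask how accurately that path determines the discounted value $v(s)$ of a given state. The state space may be so large that most states are never seen.

Dai and Walter [DW21] proposed the *loop estimator* for this problem, and its analysis is the first main result of Dai's thesis [Dai23, Chapter 2]. For rewards in $[0,1]$, they show that with probability $1-\delta$,

$$|\hat v_T(s)-v(s)|=O\left(h^2\sqrt{\frac{\tau_s}{T}\,\log\frac{T}{\delta\tau_s}\,\log\frac1\delta}\right).\tag{1}$$

They give no matching lower bound. In their experiments the model-based estimator is more accurate, which suggests that treating loops separately discards information.

We address both points. First, the noise in a loop and the weight that the estimator gives to it are governed by the same quantity, the discounted length of the loop. Comparing them directly gives the optimal rate. Second, two loops that pass through a common state can exchange their tails without changing the likelihood. These exchanges give a control variate that recovers the discarded information.

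After the definitions (Section 3), we bound the variance of a loop and define a shuffled estimator (Sections 4.1 and 4.2). We then give rates of convergence (Section 4.3), quantify the gain from shuffling (Section 4.4), and prove lower bounds (Section 5).

We make two main contributions:

- **An optimal replacement for (1).** The unchanged loop estimator satisfies
$$|\hat v_T(s)-v(s)|\le h\sqrt{\frac{\tau_s\log(5/\delta)}{T}}+\frac{108\,h\,\tau_s\log(5/\delta)}{T}.\tag{2}$$
This removes a factor of $h$ and the logarithm of $T$ (Theorem 4.4). The leading constant is optimal among all estimators (Theorem 5.2). We also find the minimax sample complexity jointly in the horizon, hitting time, recurrence time, accuracy and confidence (Theorem 5.1).
- **Efficiency without covering the state space.** The shuffled estimator also satisfies (2). In addition, it matches the variance of bootstrapping on any well-visited set of states, without being told the set (Theorem 4.7). In particular it is asymptotically efficient. The maximum likelihood model-based estimator satisfies no bound like (2) (Proposition 5.3).

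All proofs are in Appendix A.

## 2 Related works

For estimating all values from one path, Peng [Pen26] proves that temporal difference (TD) learning reaches error $\varepsilon\le1$ in $\widetilde O(h^3/(\pi_{\min}\varepsilon^2)+\mathfrak h_\star)$ steps. Here $\pi_{\min}$ is the least stationary probability and $\mathfrak h_\star$ is the largest expected hitting time of the reversed chain. That work also covers off-policy data. It gives three-state lower bounds, similar in kind to ours, which match up to logarithms on certain parameter classes. For on-policy data, Corollary 4.5 implies the same sample complexity and improves it whenever hitting times are much smaller than $h/\pi_{\min}$. A related saving of one power of $h$ is known for mixing chains under a generative model [WBG23].

The closest instance-dependent result for a single state is due to Mou and Qian [MQ24], building on [CR23]. They observe $n$ independent undiscounted episodes with length scale $h$. For a set $B$ containing the target, they introduce the *subgraph Bellman variance* $\sigma_B^2$, and bound the mean squared error of batch TD by

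$$(1+3\eta)\frac{\sigma_B^2}{n}+\widetilde O\left(\frac{h^7}{\eta\, n^2\nu_{\min}(B)^2}\right)\qquad\text{when } n\,\nu_{\min}(B)=\widetilde\Omega(h^3).$$

Here $\eta\in(0,1]$, and $\nu_{\min}(B)$ is the least expected number of visits per episode to a state of $B$. We take this benchmark and the idea of an oracle inequality from them. Their theorem does not cover a continuing path with a known discount, where the plug-in estimator can fail (Proposition 5.3). Our inequality is for that setting and for a different estimator. Its second-order term is $O(h^2\tau_s\max_{x\in B}\tau_x/T^2)$.

Averaging over equally likely reorderings of a path is an established form of Rao–Blackwellization. Calvin, Glynn and Nakayama prove variance reduction, central limit theorems and minimum-variance unbiasedness for such estimators [CN98, CGN99, CN00]. Grünewälder and Obermayer [GO11] apply the idea to values, and [MQ24] uses it in proofs. What we add is an explicit finite-sample bound on the variance that remains after averaging (Theorem 4.6).

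For undiscounted averages, regenerative error bounds and Bernstein inequalities appear in [LMN09, Lem18, BA26]. Our proofs also use classical tools: Kac's moment argument, a stopping argument of John–Nirenberg type, reverse martingales, Hoeffding's decomposition, and Le Cam's two-point and local asymptotic methods.

## 3 Preliminaries

### 3.1 Markov reward processes

An MRP has a finite state space $\mathcal S$ of size $S$, a transition matrix $P$, and a reward distribution at each state. Given the past, $R_t$ and $X_{t+1}$ are drawn independently from the distributions attached to $X_t$. Rewards lie in $[0,1]$. For rewards in $[0,r_{\max}]$, multiply all errors by $r_{\max}$.

Write $\mathcal F_t=\sigma(X_0,R_0,\dots,R_{t-1},X_t)$, and write $\mathbb E_x$ for expectation given $X_0=x$. For $\gamma\in[0,1)$, let

$$h=\frac1{1-\gamma},\qquad v(x)=\mathbb E_x\sum_{t\ge0}\gamma^tR_t\in[0,h].$$

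**Definition 3.1 (Recurrence and hitting times).** With $H_s^+=\inf\{t>0:X_t=s\}$, let

$$\rho_s=\mathbb E_sH_s^+,\qquad \tau_s=\max_x\mathbb E_xH_s^+,\qquad m_s=\min\{2\tau_s-1,\ h\rho_s\}.$$

### 3.2 Problem statement

We observe $X_0,R_0,\dots,R_{T-1},X_T$ from an unknown MRP with an arbitrary starting state. Knowing only $s$ and $\gamma$, we estimate $v(s)$. We make the same assumption as [Dai23].

**Assumption 3.2 (Reachability).** $\tau_s<\infty$.

Let $\mathcal S_s$ be the recurrent class of $s$, and let $\pi$ be its stationary distribution.

### 3.3 Loops

Let $W_n$ be the time of the $n$-th visit to $s$. The $n$-th *loop* $\omega_n$ is the part of the path from $W_n$ to $W_{n+1}$. By the strong Markov property, the loops are IID and independent of $W_1$. Let $N$ be the number of loops completed by time $T$.

We index time within a loop from zero and write $I$ for its length. Its discounted reward and discounted length are

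$$G=\sum_{t<I}\gamma^tR_t,\qquad L=\sum_{t<I}\gamma^t=h(1-\gamma^I).$$

For a function $\phi$ of a loop, let $\hat\phi_n=\frac1n\sum_{i\le n}\phi(\omega_i)$. In this notation, the loop estimator of [DW21] is

$$\hat v_T(s)=h\,\hat G_N/\hat L_N,$$

and we set it to zero when $N=0$.

## 4 Main results

### 4.1 Variance of a loop

Let $\mu=v(s)/h$ and $\xi_t=R_t+\gamma v(X_{t+1})-v(X_t)$. The Bellman equation gives $\mathbb E[\xi_t\mid\mathcal F_t]=0$. By telescoping, the *loop residual*

$$f=G-\mu L=\sum_{t<I}\gamma^t\xi_t$$

has mean zero. For $N\ge1$ the estimation error is $h\hat f_N/\hat L_N$. Its asymptotic variance per step is

$$\sigma_s^2=h^2\rho_s\,\frac{\mathbb Ef^2}{(\mathbb EL)^2}.$$

**Lemma 4.1 (Moments of a loop).** *Let $\kappa=\min\{\tau_s,h\}$. Then:*

1. *$\rho_s/\mathbb EL\le1+(\tau_s-1)/h$ and $\kappa\rho_s/\mathbb EL\le m_s$.*
2. *$\rho_s\,\mathbb E[L^2]\le m_s(\mathbb EL)^2$ and $\sigma_s^2\le m_s\,v(s)(h-v(s))\le m_sh^2/4$.*
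3. *$\mathbb E|f|^q\le\frac{q!}{2}(12\kappa)^{q-2}\,\mathbb Ef^2$ for every integer $q\ge3$.*

### 4.2 Shuffled loop estimator

Regard each step $(X_t,R_t,X_{t+1})$ of the first $n$ loops as an edge of a directed multigraph, with its reward attached. A *shuffle* is an ordering of all these edges into a walk from $s$, that is, an Eulerian circuit. Every shuffle again consists of $n$ loops.

Let $\tilde\phi_n$ be the average of $\hat\phi_n$ over all shuffles. The *shuffled loop estimator* is

$$\tilde v_T(s)=h\,\tilde G_N/\tilde L_N,$$

again set to zero when $N=0$. Both estimators take values in $[0,h]$ and have no parameters to tune.

*Remark.* The shuffled estimator must store the observed edges. Uniform Eulerian circuits of a directed multigraph can be sampled in polynomial time [KMUW96, PW98]. Since $0\le G\le L$ and $1\le L\le h$, averaging sampled shuffles approximates $\tilde v_T(s)$ within $\varepsilon$, with high probability, in time polynomial in $T$, $h$ and $1/\varepsilon$. Our statements concern the exact average.

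The count $N$ depends on the loops themselves. The next lemma replaces it by a fixed number without a union bound.

**Lemma 4.2 (From visits to steps).** *For integrable $\phi$, convex $\Psi\ge0$ and $n\ge1$,*

$$\mathbb E[\Psi(\hat\phi_N);N\ge n]\le\mathbb E\Psi(\hat\phi_n),\qquad
\mathbb E[\Psi(\tilde\phi_N);N\ge n]\le\mathbb E\Psi(\tilde\phi_n)\le\mathbb E\Psi(\hat\phi_n).$$

### 4.3 Rates of convergence

We first show that the path contains nearly $T/\rho_s$ loops. The larger parameter $\tau_s$ affects only the failure probability.

**Lemma 4.3 (Enough loops).** *Let $\theta\in(0,\frac12]$ and $n=\lceil(1-\theta)T/\rho_s\rceil$. The event $\{N\ge n,\ \hat L_N\ge(1-\theta)\mathbb EL\}$ fails with probability at most $3e^{-\theta^2T/(8\tau_s)}$. The same holds with $\tilde L_N$ in place of $\hat L_N$.*

Combining the three lemmas with Bernstein's inequality gives our first main result.

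**Theorem 4.4 (Convergence rate over steps).** *Let $V_T$ be either $\hat v_T(s)$ or $\tilde v_T(s)$. Let $T\ge1$, $\delta\in(0,1)$ and $\ell=\log(5/\delta)$. With probability at least $1-\delta$,*

$$|V_T-v(s)|\le\sigma_s\sqrt{\frac{2\ell}{T}}+\frac{108\,h\tau_s\ell}{T}\le h\sqrt{\frac{\tau_s\ell}{T}}+\frac{108\,h\tau_s\ell}{T}.$$

*If $T\ge32\tau_s\ell$, then on the same event*

$$|V_T-v(s)|\le15\,h\sqrt{m_s\ell/T}.$$

Applying the last bound at each state with failure probability $\delta/S$, and using $\rho_s=1/\pi(s)$, gives the following.

**Corollary 4.5 (Convergence rate over all states).** *For an irreducible chain, let $\tau_{\max}=\max_s\tau_s$. Either estimator has $\ell_\infty$ error at most $\varepsilon$ with probability at least $1-\delta$ whenever*

$$T\ge\left(\frac{450\,h^2}{\varepsilon^2}\min\Big\{\tau_{\max},\frac{h}{\pi_{\min}}\Big\}+32\,\tau_{\max}\right)\log\frac{5S}{\delta}.$$

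*Remark.* Commute times are unchanged by time reversal, so $\tau_{\max}\le2\mathfrak h_\star$ when $S\ge2$. This gives the comparison with [Pen26] in Section 2.

### 4.4 Gain from shuffling

For $x\in\mathcal S_s$, define over one loop

$$\nu(x)=\mathbb E\sum_{t<I}\mathbb 1[X_t=x],\qquad \nu_\gamma(x)=\mathbb E\sum_{t<I}\gamma^t\mathbb 1[X_t=x],\qquad w(x)=\frac{\nu_\gamma(x)}{\nu(x)}.$$

Thus $w(x)$ is the average discount at a visit to $x$, and $w(s)=1$. The residual $f$ weights the noise at $x$ by the random discount $\gamma^t$. Using the average discount instead lowers the variance.

**Definition (Variance over a set, after [MQ24]).** Let $s\in B\subseteq\mathcal S_s$. Along a loop, set $w^B_t=w(X_t)$ if $X_t\in B$, and $w^B_t=\gamma w^B_{t-1}$ otherwise. Define

$$f_B=\sum_{t<I}w_t^B\xi_t,\qquad \sigma_B^2=h^2\rho_s\,\frac{\mathbb Ef_B^2}{(\mathbb EL)^2}.$$

The choice $B=\{s\}$ gives $\sigma_s^2$. At the other extreme, let $d(x)=\sum_t\gamma^t\mathbb P_s[X_t=x]$. Renewal gives $d=h\nu_\gamma/\mathbb EL$ and $\pi=\nu/\rho_s$, so $B=\mathcal S_s$ gives

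$$\sigma_*^2=\sum_{x\in\mathcal S_s}\frac{d(x)^2}{\pi(x)}\,\mathbb E_x\xi_0^2.\tag{3}$$

This is the Cramér–Rao variance (see Theorem 5.2).

The gap between the two extremes can be large. Suppose that states are IID uniform and rewards are fair coin flips. Then $\sigma_*^2=(S+h^2-1)/4$, and $\sigma_s^2/\sigma_*^2\to1/(1-\gamma^2)\ge h/2$ as $S\to\infty$.

Let $p(x)$ be the probability that a loop visits $x$, and let $p_B=\min_{x\in B}p(x)$.

**Theorem 4.6 (Oracle inequality over visits).** *For every $n\ge1$ and every $B$ with $s\in B\subseteq\mathcal S_s$, we have $\mathbb Ef_B^2\le\mathbb Ef^2$ and*

$$n\,\mathbb E\tilde f_n^{\,2}\le\mathbb Ef_B^2+\frac{8}{8+(n-1)p_B}\big(\mathbb Ef^2-\mathbb Ef_B^2\big).$$

The excess variance therefore decays with the expected number of loops that reach the rarest state of $B$. The horizon and the size of $B$ do not enter this factor.

To pass to steps, let $K_B=\rho_s/p_B$ and $\tau_B=\max_{x\in B}\tau_x$. For $x\ne s$, Wald's identity shows that $\rho_s/p(x)$ is the expected time to go from $s$ to $x$ and back. Hence $K_B\le2\tau_B$.

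**Theorem 4.7 (Oracle inequality over steps).** *For every $T\ge1$ and $\theta\in(0,\frac12]$,*

$$\mathbb E\big(\tilde v_T(s)-v(s)\big)^2\le\frac1{(1-\theta)^4}\min_{B}\left\{\frac{\sigma_B^2}{T}+\frac{8K_B(\sigma_s^2-\sigma_B^2)}{T^2}\right\}+3h^2e^{-\theta^2T/(8\tau_s)},$$

*where the minimum is over $s\in B\subseteq\mathcal S_s$. The second term in braces is at most $8h^2\tau_s\tau_B/T^2$. In particular,*

$$\limsup_{T\to\infty}T\,\mathbb E(\tilde v_T(s)-v(s))^2\le\sigma_*^2.$$

The standard median trick gives a version that holds with high probability.

**Corollary 4.8.** *Let $\delta\le\frac12$, $k=\lceil8\log(1/\delta)\rceil$ and $T\ge k$. Take the median of the shuffled estimates from $k$ consecutive blocks of $\lfloor T/k\rfloor$ steps. With probability at least $1-\delta$, its error is at most a universal constant times*

$$\min_B\left\{\sigma_B\sqrt{\frac{\log(1/\delta)}{T}}+\frac{h\sqrt{\tau_s\tau_B}\,\log(1/\delta)}{T}\right\}.$$

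## 5 Additional results

### 5.1 Minimax sample complexity

The loop estimator is minimax optimal, even among estimators with unlimited memory.

**Theorem 5.1.** *Let $\gamma\ge\frac12$, $2\le\rho\le\tau$, $0<\varepsilon\le h/30$ and $0<\delta\le\frac18$. Consider all MRPs with $\rho_s\le\rho$ and $\tau_s\le\tau$, with arbitrary starting states. The least $T$ at which some estimator has error at most $\varepsilon$ with probability at least $1-\delta$ on each of them is*

$$\Theta\left(\Big(\frac{h^2\min\{\tau,h\rho\}}{\varepsilon^2}+\tau\Big)\log\frac1\delta\right).$$

*The constants are universal. The lower bound uses at most three states and deterministic rewards.*

### 5.2 Optimality of the leading constants

Let $\Phi$ be the standard normal distribution function. Part 1 below is the classical local lower bound, specialized to our problem. We use it to prove part 2.

**Theorem 5.2.**

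1. *Fix an MRP with $\sigma_*>0$, and let $z>0$ and $c<1$. There are MRPs $M_T^\pm$ converging to it such that, on paths started at $s$, every sequence of estimators $V_T$ satisfies*
$$\liminf_{T\to\infty}\ \max_\pm\ \mathbb P^\pm\Big[|V_T-v^\pm(s)|>cz\sigma_*/\sqrt T\Big]\ge\Phi(-z).$$
2. *Multiply the first term of (2) by any $c<1$, and replace $108$ by any constant. No estimator satisfies the resulting bound for all MRPs, $\gamma$, $\delta$ and $T$.*

### 5.3 The model-based estimator

The maximum likelihood model-based estimator solves the Bellman equation for the empirical transition frequencies and mean rewards. It is biased on a single geometric sojourn [GO11]. In a large state space this bias need not average out, so the estimator cannot replace $\tilde v_T(s)$ in our results.

**Proposition 5.3.** *For $\gamma=\frac12$, there are MRPs $M_T$ with $\tau_s=3$ and $v(s)=6/5$ on which the model-based estimate from $T$ steps converges in probability to $1/(3/2-\log2)\approx1.239$.*

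## 6 Discussions

In the worst case, constant memory suffices for the optimal rate and the optimal leading constant. On a particular instance, storing the observed transitions can lower the variance from $\sigma_s^2$ to $\sigma_*^2$. Theorem 4.7 bounds the time needed for each part of this gain in terms of commute times from $s$.

We have not optimized the constants in the lower-order terms, and we do not claim that the second-order term of Theorem 4.7 is tight on every instance. Two questions remain open. The first is whether $\tilde v_T(s)$ itself satisfies Corollary 4.8, without the median. The second is how much memory is needed to attain $\sigma_B^2$.

## Appendix A: Detailed proofs

In A.1–A.7 we write $\tau,\rho,m$ for $\tau_s,\rho_s,m_s$.

### A.1 Proof of Lemma 4.1

On $\{t<I\}$, the Markov property gives

$$\mathbb E[I-t-1\mid\mathcal F_t,R_t]\le\tau-1.\tag{4}$$

*Part 1.* Exchanging the order of summation,

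$$I-L=\sum_{t<I}(1-\gamma^t)=\frac1h\sum_{t<I}\gamma^t(I-t-1).$$

By (4), $\rho-\mathbb EL\le(\tau-1)\mathbb EL/h$, which is the first claim. It implies $\kappa\rho/\mathbb EL\le2\tau-1$. Since $L\ge1$, we also have $\kappa\rho/\mathbb EL\le h\rho$.

*Part 2.* Let $g_t=\gamma^tR_t\le1$ and $G_{\le t}=\sum_{j\le t}g_j$. Then

$$\begin{aligned}
\mathbb EG^2&=\mathbb E\sum_{t<I}g_t\big(g_t+2(G-G_{\le t})\big)\\
&\quad\triangleright\ \text{By } G-G_{\le t}\le\gamma^{t+1}(I-t-1)\text{ and (4)}\\
&\le\mathbb EG+2(\tau-1)\,\mathbb E\sum_{t<I}g_t\gamma^{t+1}\\
&\quad\triangleright\ \text{By } G_{\le t}\le h(1-\gamma^{t+1})\\
&\le\mathbb EG+2(\tau-1)\,\mathbb E\sum_{t<I}g_t\,(1-G_{\le t}/h)\\
&\quad\triangleright\ \text{By } 2\textstyle\sum_t g_tG_{\le t}\ge G^2\\
&\le(2\tau-1)\,\mathbb EG-\frac{\tau-1}{h}\,\mathbb EG^2.
\end{aligned}$$

Rearranging and using part 1 gives $(\rho/\mathbb EL)\,\mathbb EG^2\le(2\tau-1)\mathbb EG$. The same quantity is at most $h\rho\,\mathbb EG$, because $G\le h$ and $L\ge1$. Thus

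$$\frac{\rho}{\mathbb EL}\,\mathbb EG^2\le m\,\mathbb EG.\tag{5}$$

Taking all rewards equal to one in (5) gives the bound on $\mathbb E[L^2]$. Taking rewards $1-R_t$ gives (5) for $G'=L-G$.

Now $f=(1-\mu)G-\mu G'$ with $G,G'\ge0$, so $f^2\le(1-\mu)^2G^2+\mu^2G'^2$. Since $\mathbb EG=\mu\,\mathbb EL$ and $\mathbb EG'=(1-\mu)\mathbb EL$,

$$\sigma_s^2\le h^2m\big((1-\mu)^2\mu+\mu^2(1-\mu)\big)=h^2m\,\mu(1-\mu).$$

*Part 3.* From any starting state $x$, let $L=\sum_{t<H_s^+}\gamma^t$, so that $\mathbb E_xL\le\kappa$. Telescoping gives

$$L^q\le q\sum_{t<H_s^+}\gamma^t\Big(\sum_{t\le j<H_s^+}\gamma^j\Big)^{q-1}.$$

By the Markov property, $\mathbb E_xL^q\le q\,\mathbb E_xL\cdot\max_y\mathbb E_yL^{q-1}$. The same argument applies with $\gamma=1$. Induction gives

$$\mathbb E_xL^q\le q!\,\kappa^q,\qquad \mathbb E_x(H_s^+)^q\le q!\,\tau^{q-1}\,\mathbb E_xH_s^+.\tag{6}$$

Within a loop, let $A_t=\sum_{j<\min(t,I)}\gamma^j(R_j-\mu)$, and let $\zeta$ be the first time that $|A_t|>3\kappa$. On $\{\zeta=\infty\}$ we have $|f|^q\le(3\kappa)^{q-2}f^2$.

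On $\{\zeta<\infty\}$ we have $3\kappa<|A_\zeta|\le4\kappa$, since the increments have size at most $1\le\kappa$. Also $|f-A_\zeta|\le\sum_{\zeta\le t<I}\gamma^t$. By (6), the $j$-th moment of this sum given $\mathcal F_\zeta$ is at most $j!\kappa^j$. Hence on this event,

$$\mathbb E[f^2\mid\mathcal F_\zeta]\ge4\kappa^2,\qquad
\mathbb E[|f|^q\mid\mathcal F_\zeta]\le q!\,\kappa^q\sum_{j=0}^q\frac{4^j}{j!}\le\frac{q!}{2}(12\kappa)^{q-2}\cdot4\kappa^2.$$

The last step holds because the sum is $71/3<24$ when $q=3$, and is less than $e^4<288$ for every $q$. Adding the expectations over the two events proves the claim. ∎

### A.2 Proof of Lemma 4.2

Let $\mathcal G_k$ be generated by $W_1$, the multiset of steps in the first $k$ loops, and the later loops $\omega_{k+1},\omega_{k+2},\dots$. These $\sigma$-fields decrease in $k$.

Dominate all reward distributions by their sum. The density of $(\omega_1,\dots,\omega_k)$ is then a product over its steps, so all shuffles are equally likely given $\mathcal G_k$. Permuting whole loops is a bijection on shuffles. Therefore

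$$\tilde\phi_k=\mathbb E[\hat\phi_k\mid\mathcal G_k]=\mathbb E[\phi(\omega_1)\mid\mathcal G_k].$$

In particular, $\tilde\phi_k=\mathbb E[\tilde\phi_n\mid\mathcal G_k]$ for $k\ge n$.

The event $\{N=k\}=\{W_{k+1}\le T<W_{k+2}\}$ belongs to $\mathcal G_k$. Jensen's inequality thus gives

$$\mathbb E[\Psi(\tilde\phi_k);N=k]\le\mathbb E[\Psi(\tilde\phi_n);N=k].$$

Sum over $k\ge n$. One more application of Jensen's inequality gives $\mathbb E\Psi(\tilde\phi_n)\le\mathbb E\Psi(\hat\phi_n)$.

For $\hat\phi_N$, repeat the argument with the multiset of the first $k$ whole loops in place of the multiset of their steps. ∎

### A.3 Proof of Lemma 4.3

For $0<a<1/\tau$, summing the moments in (6) gives

$$\mathbb E_xe^{aH_s^+}\le1+\frac{a\,\mathbb E_xH_s^+}{1-a\tau}\le\exp\left(\frac{a\,\mathbb E_xH_s^+}{1-a\tau}\right).$$

The time $W_{n+1}$ is the sum of $W_1\le H_s^+$ and $n$ independent loop lengths. Take $a=\theta/(2\tau)$ and use $n\rho+\tau\le(1-\theta)T+2\tau$. Then

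$$\mathbb P[N<n]=\mathbb P[W_{n+1}>T]\le\exp\left(-aT+\frac{a(n\rho+\tau)}{1-a\tau}\right)\le e^{2/3}\,e^{-\theta^2T/(4\tau)}.$$

Since $L\ge0$, we have $\mathbb Ee^{-\lambda L}\le\exp(-\lambda\mathbb EL+\lambda^2\mathbb E[L^2]/2)$ for $\lambda\ge0$. Apply Lemma 4.2 with $\Psi(y)=e^{-\lambda ny}$ and $\lambda=\theta\,\mathbb EL/\mathbb E[L^2]$. By Markov's inequality and Lemma 4.1,

$$\mathbb P\big[N\ge n,\ \hat L_N<(1-\theta)\mathbb EL\big]\le\exp\left(-\frac{n\theta^2(\mathbb EL)^2}{2\,\mathbb E[L^2]}\right)\le e^{-n\rho\theta^2/(2m)}\le e^{-\theta^2T/(8\tau)}.$$

The same calculation applies to $\tilde L_N$. Add the two bounds and use $e^{2/3}<2$. ∎

### A.4 Proof of Theorem 4.4

Lemma 4.1 gives $\sigma_s\le h\sqrt m/2\le h\sqrt{\tau/2}$, which proves the second inequality of the first display. If $T<32\tau\ell$, the first inequality holds because the error is at most $h$. Otherwise, let $\theta=\sqrt{8\tau\ell/T}\le\frac12$ and take $n$ from Lemma 4.3.

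We use Bernstein's inequality in the following form [BLM13, Theorem 2.10]. Suppose $f$ is centered and $\mathbb E|f|^q\le\frac{q!}2b^{q-2}\mathbb Ef^2$ for all $q\ge3$. Then for either sign,

$$\inf_{\lambda>0}\mathbb Ee^{\lambda(\pm\hat f_n-y)}\le e^{-\ell},\qquad\text{where } y=\sqrt{2\ell\,\mathbb Ef^2/n}+b\ell/n.$$

Lemma 4.1 allows $b=12\kappa$. Lemma 4.2 then gives $\mathbb P[N\ge n,\ |\hat f_N|>y]\le2e^{-\ell}$, and likewise for $\tilde f_N$. The event of Lemma 4.3 fails with probability at most $3e^{-\ell}$. So with probability at least $1-5e^{-\ell}=1-\delta$,

$$\begin{aligned}
|V_T-v(s)|&\le\frac{hy}{(1-\theta)\,\mathbb EL}\\
&\quad\triangleright\ \text{By } n\rho\ge(1-\theta)T\text{ and }\kappa\rho/\mathbb EL\le m\\
&\le\frac{\sigma_s\sqrt{2\ell/T}}{(1-\theta)^{3/2}}+\frac{12\,hm\ell}{(1-\theta)^2\,T}\\
&\le(1+4\theta)\,\sigma_s\sqrt{2\ell/T}+48\,hm\ell/T.
\end{aligned}$$

For the first claim, use $4\theta\sigma_s\sqrt{2\ell/T}\le12h\tau\ell/T$ and $48m\le96\tau$.

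For the last claim, $m\ell/T\le1/16$ bounds the final line by $(3/\sqrt2+12)\,h\sqrt{m\ell/T}$. ∎

### A.5 Proof of Theorem 4.6

We construct a statistic whose average over shuffles is zero and whose linear part is the empirical mean of $g=f-f_B$. It depends on the unknown MRP and is used only in the analysis. Every variable below is bounded by a polynomial in the loop lengths, so (6) justifies exchanging sums and expectations.

**Step 1: decomposing $g$.** For $0<t<I$, let

$$\eta_t=\gamma w^B_{t-1}-w^B_t,\qquad F_t=\sum_{t\le j<I}\gamma^{j-t}\xi_j.$$

The variable $\eta_t$ depends only on $X_0,\dots,X_t$, and it vanishes unless $X_t\in B\setminus\{s\}$. The variable $F_t$ is a function $F$ of the *tail* $\omega_{\ge t}=(X_t,R_t,\dots,X_I)$, and $\mathbb E[F_t\mid\mathcal F_t]=0$.

Since $w_0^B=1$, telescoping gives $\gamma^j-w_j^B=\sum_{t=1}^j\gamma^{j-t}\eta_t$. Hence

$$g=\sum_{0<t<I}\eta_tF_t.$$

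Unless indicated otherwise, sums over $t$ below have this range.

**Step 2: orthogonality.** Fix $x\in B\setminus\{s\}$. For $y\in B$, let

$$Q(y,x)=\sum_{j\ge1}\gamma^j\,\mathbb P_y[X_j=x,\ X_1,\dots,X_{j-1}\notin B].$$

Decomposing at the last visit to $B$ strictly before time $t$,

$$\mathbb E\sum_t\mathbb 1[X_t=x]\,\gamma w^B_{t-1}=\sum_{y\in B}\nu(y)w(y)Q(y,x)=\sum_{y\in B}\nu_\gamma(y)Q(y,x)=\nu_\gamma(x).$$

The last equality is the same decomposition applied to the weights $\gamma^t$. We also have $\mathbb E\sum_t\mathbb 1[X_t=x]w_t^B=\nu(x)w(x)=\nu_\gamma(x)$. Subtracting gives $\mathbb E\sum_t\mathbb 1[X_t=x]\eta_t=0$.

By the Markov property, every function $b$ of the tail therefore satisfies

$$\mathbb E\sum_t\eta_t\,b(\omega_{\ge t})=\sum_x\mathbb E_x[b]\cdot\mathbb E\sum_t\mathbb 1[X_t=x]\eta_t=0.\tag{7}$$

When $X_t\in B$, the weights $w^B_j$ for $j\ge t$ are functions of $\omega_{\ge t}$. So is $b(\omega_{\ge t})\sum_{j>t}\eta_jb(\omega_{\ge j})$. Applying (7) to this function removes the cross terms from a square:

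$$\mathbb E\Big(\sum_t\eta_t\,b(\omega_{\ge t})\Big)^2=\sum_{x\in B\setminus\{s\}}c(x)\,\mathbb E_x[b^2],\qquad c(x)=\mathbb E\sum_t\mathbb 1[X_t=x]\eta_t^2.\tag{8}$$

In particular, $\mathbb Eg^2=\sum_xc(x)V(x)$, where $V(x)=\mathbb E_x[F^2]$.

Next consider $\mathbb E[gf_B]=\mathbb E\sum_t\eta_tF_tf_B$, and split $f_B$ at time $t$. The part $\sum_{j<t}w_j^B\xi_j$ is $\mathcal F_t$-measurable, so it contributes zero. The remaining part times $F_t$ is a function of the tail when $X_t\in B$, so it contributes zero by (7). Hence

$$\mathbb E[gf_B]=0,\qquad \mathbb Eg^2=\mathbb Ef^2-\mathbb Ef_B^2.\tag{9}$$

For $n=1$ the theorem now follows from Jensen's inequality. Assume $n\ge2$.

**Step 3: exchanging tails.** For two loops $\omega,\omega'$, with primes marking quantities of the second, define

$$u(\omega,\omega')=\sum_{0<t<I}\ \sum_{0<t'<I'}\frac{\mathbb 1[X_t=X'_{t'}]}{\nu(X_t)}\,\eta_t\,(F_t-F'_{t'}),\qquad U=\frac1{n(n-1)}\sum_{i\ne j}u(\omega_i,\omega_j).$$

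Sum $U$ over all shuffles. A term of this sum is indexed by a shuffle, two distinct loops $i,j$ in it, and interior times $t,t'$ at which these loops occupy the same state.

Exchange the two tails that begin at those times. The result is another shuffle in which $(i,j,t,t')$ is again a valid index, and repeating the exchange restores the original. The exchange preserves $X_t$ and $\eta_t$, and it swaps $F_t$ with $F'_{t'}$. It therefore reverses the sign of the term. The sum vanishes, so with $\mathcal G_n$ as in A.2,

$$\mathbb E[U\mid\mathcal G_n]=0.\tag{10}$$

**Step 4: moments of $u$.** For $x\in B\setminus\{s\}$, let

$$Z(x)=\sum_t\mathbb 1[X_t=x],\qquad Y(x)=\sum_t\mathbb 1[X_t=x]F_t.$$

Then $\mathbb EZ(x)=\nu(x)$ and $\mathbb EY(x)=0$. Given $Z(x)\ge1$, the count $Z(x)$ is geometric with mean $\nu(x)/p(x)$. Thus

$$\mathbb EZ(x)^2\le2\nu(x)^2/p(x).$$

For $t\le t'<I$, the difference $F_t-\gamma^{t'-t}F_{t'}$ is $\mathcal F_{t'}$-measurable. On $\{X_{t'}=x\}$ it follows that $\mathbb E[F_tF_{t'}\mid\mathcal F_{t'}]=\gamma^{t'-t}V(x)\le V(x)$. Summing over pairs of visits to $x$,

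$$\mathbb EY(x)^2\le V(x)\,\mathbb EZ(x)^2.$$

Now let $\omega,\omega'$ be independent loops, and write

$$u(\omega,\omega')=\sum_t\eta_t\,\frac{Z'(X_t)F_t-Y'(X_t)}{\nu(X_t)}.$$

Averaging over $\omega'$ gives $\mathbb E[u\mid\omega]=g(\omega)$. For fixed $\omega'$, the fraction is a function of $\omega_{\ge t}$, so (7) gives $\mathbb E[u\mid\omega']=0$. By (8) and $\mathbb E_x[F]=0$,

$$\mathbb Eu^2=\sum_xc(x)\,\frac{V(x)\,\mathbb EZ(x)^2+\mathbb EY(x)^2}{\nu(x)^2}\le\frac4{p_B}\,\mathbb Eg^2.\tag{11}$$

**Step 5: conclusion.** Let $u_0(\omega,\omega')=u(\omega,\omega')-g(\omega)$. It has conditional mean zero given either argument, and $\mathbb Eu_0^2\le\mathbb Eu^2$. Put

$$D=U-\hat g_n=\frac1{n(n-1)}\sum_{i\ne j}u_0(\omega_i,\omega_j).$$

Then $D$ is uncorrelated with every function of a single loop. Two of its terms are uncorrelated unless they involve the same pair of loops. By Cauchy–Schwarz and (11),

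$$\mathbb ED^2\le\frac{2\,\mathbb Eu_0^2}{n(n-1)}\le\frac{8\,\mathbb Eg^2}{n(n-1)p_B}.$$

By (10), $\tilde f_n=\mathbb E[\hat f_n-aU\mid\mathcal G_n]$ for every real $a$. Moreover, $\hat f_n-aU$ is the empirical mean of $f_B+(1-a)g$, minus $aD$. Both $f_B$ and $g$ are centered, so Jensen's inequality and (9) give

$$n\,\mathbb E\tilde f_n^{\,2}\le\mathbb Ef_B^2+\left((1-a)^2+\frac{8a^2}{(n-1)p_B}\right)\mathbb Eg^2.$$

Choose $a=(n-1)p_B/(8+(n-1)p_B)$. ∎

### A.6 Proof of Theorem 4.7

Take $n$ and the event for $\tilde L_N$ from Lemma 4.3. Off this event the error is at most $h$. On it, the error is at most $h|\tilde f_N|/((1-\theta)\mathbb EL)$. Lemma 4.2 with $\Psi(y)=y^2$ gives

$$\mathbb E(\tilde v_T(s)-v(s))^2\le\frac{h^2\,\mathbb E\tilde f_n^{\,2}}{(1-\theta)^2(\mathbb EL)^2}+3h^2e^{-\theta^2T/(8\tau)}.$$

By Theorem 4.6 and $8+(n-1)p_B\ge np_B$,

$$\frac{h^2\,\mathbb E\tilde f_n^{\,2}}{(\mathbb EL)^2}\le\frac{\sigma_B^2}{n\rho}+\frac{8K_B(\sigma_s^2-\sigma_B^2)}{(n\rho)^2}.$$

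Now use $n\rho\ge(1-\theta)T$. The bound on the second term follows from $K_B\le2\tau_B$ and $\sigma_s^2\le h^2\tau/2$. For the limit, take $B=\mathcal S_s$ and $\theta=T^{-1/3}$. ∎

### A.7 Proof of Corollary 4.8

Fix $B$ and let $T'=\lfloor T/k\rfloor\ge T/(2k)$. Apply Theorem 4.7 with $\theta=\frac12$, and use $e^{-y}\le y^{-2}$. From any starting state, a block estimate has mean squared error at most

$$r^2=16\sigma_B^2/T'+3200\,h^2\tau\tau_B/T'^2.$$

Given the earlier blocks, its error therefore exceeds $2r$ with probability at most $\frac14$. By the Azuma–Hoeffding inequality, this happens in at least half of the blocks with probability at most $e^{-k/8}\le\delta$. Otherwise the median has error at most $2r$. The estimator does not depend on $B$, so we may take the minimizing set. ∎

### A.8 Proof of Theorem 5.1

The upper bound follows from the last claim of Theorem 4.4.

For the lower bound, consider states $s,+,-$ with rewards $\frac12,1,0$. From $s$ the chain moves to $\pm$ with probability $a(1\pm\Delta)/2$, and otherwise stays. From $\pm$ it returns to $s$ with probability $1/k$, and otherwise stays. Let $b=(1-\gamma+\gamma/k)^{-1}$ be the expected discounted length of a sojourn in $\pm$. Then

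$$\rho_s=1+ak,\qquad\tau_s=\max\{k,\rho_s\},\qquad v(s)=\frac h2\left(1+\Delta\,\frac{a\gamma b}{1+a\gamma b}\right).\tag{12}$$

*First term.* Choose $k=\min\{\tau,h\rho\}\ge\rho$ and $a=(\rho-1)/k$. Then $\rho_s=\rho$ and $\tau_s\le\tau$. Since $b\ge k/(k/h+1)\ge k/(\rho+1)$,

$$a\gamma b\ge\frac{\rho-1}{2(\rho+1)}\ge\frac16.$$

Let $\Delta=15\varepsilon/h\le\frac12$. By (12), the values under $\Delta$ and $-\Delta$ differ by at least $h\Delta/7>2\varepsilon$.

Start the chain in state $-$. Each departure from $s$ is preceded by an entry into $s$, and an entry has probability at most $1/k$ per step. So the expected number of departures is at most $T/k$. By the chain rule, the two laws of the path satisfy

$$\mathrm{KL}\le\frac Tk\,\Delta\log\frac{1+\Delta}{1-\Delta}\le\frac{3T\Delta^2}{k}.$$

The Bretagnolle–Huber inequality states that $\mathbb P[E]+\mathbb Q[E^c]\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb Q)}$ for every event $E$. An estimator that succeeds on both MRPs therefore needs

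$$T\ge\frac{h^2k}{675\,\varepsilon^2}\log\frac1{4\delta}.$$

*Second term.* Let $s$ be absorbing, with reward either $0$ or $1$, so that $v(s)$ is $0$ or $h$. Start in another state, which has reward $0$ and moves to $s$ with probability $1/\tau$. Both MRPs belong to the class.

With probability $(1-1/\tau)^T\ge4^{-T/\tau}$, the path never reaches $s$ and is the same under both MRPs. Hence $2\delta\ge4^{-T/\tau}$, which gives $T\ge\tau\log(1/(2\delta))/\log4$.

For $\delta\le\frac18$ both logarithms are at least $\frac13\log(1/\delta)$. The larger of the two lower bounds is at least half their sum. ∎

### A.9 Proof of Theorem 5.2

*Part 1.* Let $\bar r(x)$ be the mean reward at $x$. For small $|\Delta|$, define $M_\Delta$ by two changes at each $x\in\mathcal S_s$:

- multiply the reward distribution by the density $1+\Delta w(x)(r-\bar r(x))$;
- multiply $P_{xy}$ by $1+\Delta w(x)\gamma(v(y)-(Pv)(x))$.

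The score of a step at $\Delta=0$ is $w(X_t)\xi_t$. The Fisher information per step is $J=\sum_x\pi(x)w(x)^2\,\mathbb E_x\xi_0^2$.

Differentiate the Bellman equation. Since $w$ is a positive multiple of $d/\pi$, (3) gives

$$\frac{\partial v_\Delta(s)}{\partial\Delta}\Big|_{\Delta=0}=\sum_xd(x)w(x)\,\mathbb E_x\xi_0^2=\sigma_*\sqrt J.$$

Let $M_T^\pm$ have $\Delta=\pm z/\sqrt{JT}$. Their values are $v(s)\pm(1+o(1))z\sigma_*/\sqrt T$.

Let $\Lambda^\pm$ be their likelihood ratios with respect to $M_0$. Under $M_0$, a Taylor expansion and the ergodic theorem give

$$\log\Lambda^\pm=\pm zZ_T-z^2/2+o_{\mathbb P}(1),\qquad Z_T=(JT)^{-1/2}\sum_{t<T}w(X_t)\xi_t.$$

By the central limit theorem for bounded martingale differences, $Z_T$ converges in law to a standard normal $Z$.

For large $T$, no estimate is within $cz\sigma_*/\sqrt T$ of both values. The two failure probabilities thus sum to at least $\mathbb E\min\{\Lambda^+,\Lambda^-\}$. By Fatou's lemma, the limit inferior of this quantity is at least $\mathbb Ee^{-z|Z|-z^2/2}=2\Phi(-z)$.

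*Part 2.* Use the three-state MRP of A.8 with $a=1$ and $\Delta=0$. Then $\tau_s=k+1$, $\pi(s)=1/(k+1)$, $v(s)=h/2$ and $v(\pm)=(h\pm b)/2$. Consequently,

$$\mathbb E_s\xi_0^2=\frac{\gamma^2b^2}4,\qquad\mathbb E_\pm\xi_0^2=\frac{\gamma^2b^2}{4}\cdot\frac1k\Big(1-\frac1k\Big).$$

As $\gamma\to1$, we have $b\to k$ and $d/h\to\pi$. By (3),

$$\frac{\sigma_*^2}{h^2\tau_s}\longrightarrow\frac{k(2k-1)}{4(k+1)^2},$$

and this limit tends to $\frac12$ as $k\to\infty$.

Set $\delta=\Phi(-z)/2$, so that $\ell=\log(5/\delta)\sim z^2/2$ as $z\to\infty$. Given $c<c'<1$, we can therefore fix $k$, $\gamma$ and $z$ with $c'z\sigma_*>c\,h\sqrt{\tau_s\ell}$.

The hitting times of $M_T^\pm$ converge to those of $M_0$. So for large $T$, the proposed bound, including its $O(1/T)$ term, is below $c'z\sigma_*/\sqrt T$ on both MRPs. By part 1, it fails on one of them with probability greater than $\delta$. ∎

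### A.10 Proof of Proposition 5.3

Let $M_T$ have states $s,x_1,\dots,x_{T^3}$, and start it at $s$. The reward is $1$ at $s$ and $0$ elsewhere. From $s$ the chain moves to a uniformly random $x_j$. From $x_j$ it stays or returns to $s$, each with probability $\frac12$. Then $\tau_s=3$, $v(x_j)=v(s)/3$ and $v(s)=6/5$.

With probability at least $1-1/T$, no $x_j$ is entered from $s$ twice. Work on this event. Let $\check v$ be the model-based estimate, with unobserved rows filled in by any transition probabilities and any rewards in $[0,1]$.

If loop $i$ spends $D_i$ steps at $x_j$, the estimated return probability of $x_j$ is $1/D_i$. The empirical Bellman equation then gives $\check v(x_j)=\check v(s)/(D_i+1)$. All estimated values lie in $[0,2]$, and there is at most one incomplete loop. Hence

$$\check v(s)=1+\frac{\check v(s)}{2}\cdot\frac1N\sum_{i\le N}\frac1{D_i+1}+O(1/N).$$

The $D_i$ are IID with $\mathbb P[D_i=j]=2^{-j}$ for $j\ge1$, so $\mathbb E[1/(D_i+1)]=2\log2-1$. By the law of large numbers, $\check v(s)\to1/(3/2-\log2)$ in probability. ∎
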